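# RANDOM BLOCK TRIANGULAR SPLITTING METHODS AND THE OPTIMAL COST OF BLOCK DIAGONALLY DOMINANT LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a block diagonally dominant linear system, Hermitian or not, whose blocks are accessible only through products with vectors. Let Λ be a nonnegative matrix, with row sums at most one and spectral radius less than one, that bounds the norms of the blocks of the block Jacobi matrix. For every such Λ without isolated indices, and every mean-square tolerance below an explicit threshold, we determine up to logarithmic factors how many block products the best randomized algorithm needs in the worst case over blocks of arbitrary size. The answer is the number of nonzero entries of Λ plus the trace of $(I-\Lambda)^{-1}$. The upper bound holds for all block sizes. It is attained by an iteration that solves only random block triangular systems, with a prescribed sequence of shifts. The lower bound holds for arbitrary adaptive algorithms, including those that use adjoint products. For grid problems in two and three dimensions whose comparison matrices are of convection-diffusion type, with divergence-free flow and bounded mesh Reynolds number, the cost is that of polylogarithmically many sweeps. On expander graphs, every deterministic algorithm can be polynomially slower.

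**Key words.** non-Hermitian matrix, block diagonally dominant matrix, block triangular matrix, splitting iteration method, random walk, complexity

**AMS subject classifications.** 65F10, 65C05, 65Y20

## 1. Introduction.

Let

$$Ax=b,\qquad A=(A_{ij})_{i,j=1}^m,\quad A_{ij}\in\mathbb C^{n_i\times n_j},\tag{1}$$

be a large sparse system in block form, with nonsingular diagonal blocks. No symmetry is assumed.

For positive-definite $A$, Bai, Golub, Lu, and Yin [2] extended the Hermitian and skew-Hermitian splitting iteration of [3] to all splittings $A=P+S$ with $S$ skew-Hermitian. Their block triangular and skew-Hermitian splitting (BTSS) iteration takes $P$ block triangular, so that half of each step is a block substitution. Its convergence factor is at most $\|(\alpha I-P)(\alpha I+P)^{-1}\|_2$, whatever $S$ may be. This norm is determined by the spectrum of $P$ when $P$ is normal, but in general not when $P$ is triangular. The choice of the splitting, the choice of the shift $\alpha$, and the efficient solution of the systems with $\alpha I+S$ are left open in [2].

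These problems are parts of one question: how little work can a block method spend on (1), and is that amount determined by a spectrum? We answer it for block diagonally dominant matrices.

Put $B_{ij}=-A_{ii}^{-1}A_{ij}$ for $i\ne j$, $B_{ii}=0$, and $c_i=A_{ii}^{-1}b_i$. We assume that a nonnegative $m\times m$ matrix $\Lambda$ with zero diagonal is given, such that

$$\|B_{ij}\|_2\le\Lambda_{ij},\qquad \sum_j\Lambda_{ij}\le1,\qquad \rho(\Lambda)<1.\tag{2}$$

The middle condition can always be arranged, given the other two, by scaling the unknowns with the entries of $(I-\Lambda)^{-1}\mathbf 1$. Thus (2) covers all block H-matrices after scaling. With the pointwise partition, it also covers both test problems of [2]. The first is an upwind M-matrix, and the second, at the sizes tested, becomes strictly row dominant when its first block of columns is divided by four.

Write $G=(I-\Lambda)^{-1}$ and

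$$\nu=\#\{(i,j):\Lambda_{ij}>0\},\qquad \tau=\operatorname{tr}G=\sum_{i=1}^m\frac1{1-\lambda_i(\Lambda)},\qquad \kappa=\|G\|_\infty .$$

The scaling just mentioned changes neither $\nu$ nor $\tau$.

A *block product* is the multiplication of one vector by one $B_{ij}$ or $B_{ij}^*$. An algorithm is given $\Lambda$ and $c$, and it learns about $B$ only through block products. It may use randomness and any other measurable operations free of charge. Let $|\cdot|$ be the Euclidean norm, $|c|_\infty=\max_i|c_i|$, and $x^\star$ the solution of (1). An algorithm has *accuracy* $\delta$ if its output $\widehat x$ satisfies

$$\max_i\ \mathbb E|\widehat x_i-x_i^\star|^2\le\delta^2|c|_\infty^2\tag{3}$$

for all block sizes and all systems obeying (2). Denote by $\mathcal Q(\Lambda,\delta)$ the infimum, over these algorithms, of the worst-case expected number of block products.

**THEOREM 1.1.** *There is an absolute constant $C$ such that, for every $\Lambda$ as in (2) and $0<\delta<1$,*

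$$\mathcal Q(\Lambda,\delta)\le C\left(\nu+\tau\log^3(2\kappa)\right)\log\frac{2\kappa}{\delta}.\tag{4}$$

*Suppose also that no index is isolated, that is, each index has a positive entry of $\Lambda$ in its row or column. Let $\gamma$ be the smallest positive entry of $\Lambda$. If $\delta\le\min\{\gamma/2,\ \kappa^{-3/2}/80\}$, then*

$$\mathcal Q(\Lambda,\delta)\ge\frac{\nu+\tau}{14}.\tag{5}$$

Apart from logarithms and the cost of touching each block, the optimal work therefore depends only on the eigenvalues of $\Lambda$. The quantity $\tau-m=\sum_{k\ge1}\operatorname{tr}\Lambda^k$ is the total weight of the closed walks of $\Lambda$. It vanishes exactly when $\Lambda$ can be permuted to triangular form.

The classical bounds for the block Jacobi and Gauss–Seidel iterations give $O(\nu/(1-\rho(\Lambda)))$ block products per digit [18]. The known rates for randomized relaxation of H-matrices are likewise governed by the margin of dominance [10]. Overrelaxation and momentum gain a square root under further assumptions on the spectrum or the skew-Hermitian part [1, 5, 18]. In all these bounds the slowest mode fixes the number of full sweeps, whereas in $\tau$ each eigenvalue is counted once.

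Nearly linear and almost linear time solvers exist for real scalar diagonally dominant matrices [8, 13], and for Hermitian block diagonally dominant matrices with small explicit blocks [12]. They read and combine the entries, so (5) does not apply to them, and on their classes they are faster than our method when $\tau$ is large. Lower bounds for products with a whole matrix are studied in [4, 15]. We know of no earlier determination of the number of block products for a general $\Lambda$.

Several ingredients of our method are known.

- Random walk estimators go back to von Neumann and Ulam [9], and their use on residuals to Halton [11].
- Qian and Sapatnekar [17] stop the walks at previously computed unknowns and obtain stochastic triangular factors.
- Orderings by exponential random variables are used by Cohen [7].
- The trace $\tau$ is the expected running time of Wilson's algorithm [14, 19], which yields estimators for shifted Laplacian systems [16].

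The contributions here are the sequence of shifts that makes the estimators contract with only logarithmically many samples, the ordering that bounds their cost for every $\Lambda$, and the lower bounds.

Section 2 defines the iteration and proves its convergence, and section 3 bounds its cost. Section 4 contains the lower bounds. Section 5 treats positive-definite systems, grids, and two-by-two block matrices, and section 6 lists what remains open.

## 2. RBTS iteration method and its convergence.

In sections 2–4 we normalize (1) to $A=I-B$ and $b=c$. For $\Lambda_{ij}>0$ put $C_{ij}=B_{ij}/\Lambda_{ij}$, so that $\|C_{ij}\|_2\le1$.

Fix an ordering of $\{1,\dots,m\}$, a shift $\alpha\ge0$, and block vectors $r$ and $w$. We define a random block vector $Y=\mathcal T(\alpha;r,w)$. From each index $i$ start an independent walk $i=i_0,i_1,\dots$. When the walk is at $j$, it obeys rule (a) if that rule applies, and otherwise one of (b)–(d).

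(a) If $j$ strictly precedes $i$ in the ordering, the walk ends with terminal value $Y_j$.

(b) With probability $\alpha/(1+\alpha)$, it ends with terminal value $w_j$.

(c) With probability $\Lambda_{jk}/(1+\alpha)$, it moves to $k$, for $k=1,\dots,m$.

(d) With the remaining probability, it ends with terminal value $r_j$.

If the walk makes $p$ moves and has terminal value $v$, set

$$Y_i=r_{i_0}+C_{i_0i_1}\Big(r_{i_1}+C_{i_1i_2}\big(\cdots(r_{i_{p-1}}+C_{i_{p-1}i_p}v)\cdots\big)\Big),\tag{6}$$

with $Y_i=v$ when $p=0$. In the given ordering, the equations (6) form a block unit lower triangular system with at most one off-diagonal block in each row. Forward substitution solves it with one block product per move.

Let

$$L=\lceil\log_2(2\kappa)\rceil,\qquad K=21(L+1),\qquad \alpha_0=0,\qquad \alpha_\ell=2^{\ell-L}\quad(1\le\ell\le L).$$

The *random block triangular splitting* (RBTS) iteration is the following.

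**THE RBTS ITERATION METHOD.** Start from $x^{(0)}=0$. Step $k=0,1,2,\dots$ has three parts.

1. Compute $r=c-Ax^{(k)}$ and set $w^{-1}=0$.
2. For $\ell=0,1,\dots,L$, let $w^\ell$ be the average of $K$ copies of $\mathcal T(\alpha_\ell;r,w^{\ell-1})$, each formed with new independent walks.
3. Set $x^{(k+1)}=x^{(k)}+w^L$.

The analysis uses an inner product in which $A$ is positive definite. The method itself does not need it. Put $\epsilon=1/(2\kappa)$, take any positive probability vector $\mu$, and define $\pi^T=\mu^T\sum_{k\ge0}\epsilon^kG^{k+1}$. The series converges, and $\pi^T(I-\Lambda)=\mu^T+\epsilon\pi^T$. Hence

$$\pi\ge\mu,\qquad\sum_i\pi_i\le2\kappa,\qquad\pi^T\Lambda\le(1-\epsilon)\pi^T.\tag{7}$$

Set

$$\langle x,y\rangle=\sum_i\pi_i\,y_i^*x_i,\qquad\|x\|^2=\langle x,x\rangle,\qquad\mathcal E(x)=\operatorname{Re}\langle Ax,x\rangle .$$

By (2), (7), and the Cauchy–Schwarz inequality, $\|Bx\|^2\le\sum_{i,j}\pi_i\Lambda_{ij}|x_j|^2\le(1-\epsilon)\|x\|^2$. Therefore

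$$\tfrac{\epsilon}{2}\|x\|^2\le\mathcal E(x)\le2\|x\|^2.\tag{8}$$

The convergence proof rests on two lemmas.

**LEMMA 2.1.** *For every ordering, the mean $y$ of $Y=\mathcal T(\alpha;r,w)$ satisfies*

$$(\alpha I+A)y=r+\alpha w,\tag{9}$$

*and*

$$(\alpha+\epsilon)\,\mathbb E\|Y-y\|^2\le2\mathcal E(y)+\alpha(1+\alpha)\|w-y\|^2.\tag{10}$$

*Proof.* Substitute repeatedly for the terminal values produced by rule (a). Then $Y_i$ is given by (6) along a concatenation of walks whose starting points strictly decrease in the ordering. No walk is used twice, and different walks are independent. By the strong Markov property, the concatenation has the law of a single walk from $i$ governed by (b)–(d) alone. Its length has exponential tails, so $\sigma_i=\mathbb E|Y_i|^2$ is finite.

Condition on the first step of this walk. With $u=r+By$ we get $(1+\alpha)y=\alpha w+u$, which is (9). Since $\|C_{ij}\|_2\le1$, we also get

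$$(1+\alpha)\sigma_i\le\alpha|w_i|^2+|r_i|^2+2\operatorname{Re}r_i^*(By)_i+(\Lambda\sigma)_i .$$

The two middle terms add up to

$$2\operatorname{Re}r_i^*u_i-|r_i|^2\le2\operatorname{Re}r_i^*y_i+|u_i-y_i|^2,$$

and $u-y=\alpha(y-w)$. Multiplying by $\pi_i$, summing, and using (7), we obtain

$$(\alpha+\epsilon)\,\mathbb E\|Y\|^2\le\alpha\|w\|^2+2\operatorname{Re}\langle r,y\rangle+\alpha^2\|w-y\|^2 .$$

By (9), $r=Ay-\alpha(w-y)$. The right-hand side thus equals

$$\alpha\|y\|^2+2\mathcal E(y)+\alpha(1+\alpha)\|w-y\|^2.$$

Subtracting $(\alpha+\epsilon)\|y\|^2$ proves (10). □

The second lemma uses the identity behind [2, Lemma 2.1].

**LEMMA 2.2.** *Let $\alpha>0$ and $\zeta=\alpha(\alpha I+A)^{-1}\xi$. Then*

$$\|\zeta\|\le\|\xi\|,\qquad\|A\zeta\|\le\alpha\|\xi\|,\qquad\mathcal E(\zeta)\le\tfrac{\alpha}{4}\|\xi\|^2 .$$

*Proof.* Since $\alpha\xi=\alpha\zeta+A\zeta$,

$$\alpha^2\|\xi\|^2=\alpha^2\|\zeta\|^2+2\alpha\mathcal E(\zeta)+\|A\zeta\|^2=\|\alpha\zeta-A\zeta\|^2+4\alpha\mathcal E(\zeta).$$

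All terms are nonnegative by (8). □

**THEOREM 2.3.** *Under (2), and for every ordering, the RBTS iterates satisfy*

$$\max_i\ \mathbb E|x_i^{(k)}-x_i^\star|^2\le8\kappa^3\,4^{-k}\,|c|_\infty^2 .$$

*Proof.* Condition on $x^{(k)}$ and put $e=x^\star-x^{(k)}$, so that $Ae=r$. We first show that

$$\mathbb E\,\mathcal E(w^L-e)\le\tfrac14\mathcal E(e).\tag{11}$$

Let $y^\ell$ be the conditional mean of $w^\ell$ given the earlier levels, and let $\xi^\ell=w^\ell-y^\ell$. The $\xi^\ell$ are martingale differences. Consequently, all cross terms vanish in the expectations of the quadratic forms below. Define

$$\beta_\ell=2^{\ell-L}\,\mathbb E\|\xi^\ell\|^2,\qquad\beta=\sum_{\ell=0}^L\beta_\ell,\qquad R_\ell=\alpha_\ell(\alpha_\ell I+A)^{-1}.$$

By (9), $y^0=e$ and $y^\ell-e=R_\ell(w^{\ell-1}-e)$. Hence

$$y^\ell-e=\sum_{j<\ell}R_\ell\cdots R_{j+1}\,\xi^j .$$

The $R_\ell$ commute and are contractions. The $j$th term is therefore $R_{j+1}$ applied to a vector of norm at most $\|\xi^j\|$. Since $\alpha_{j+1}=2\cdot2^{j-L}\le\alpha_\ell$, Lemma 2.2 gives

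$$\mathbb E\,\mathcal E(y^\ell-e)\le\frac12\sum_{j<\ell}\beta_j,\qquad\mathbb E\|A(y^\ell-e)\|^2\le2\alpha_\ell\sum_{j<\ell}\beta_j.\tag{12}$$

We now estimate the two terms on the right of (10). For the first,

$$2\,\mathbb E\,\mathcal E(y^\ell)=2\mathcal E(e)+2\,\mathbb E\,\mathcal E(y^\ell-e)\le2\mathcal E(e)+\beta .$$

The second is zero for $\ell=0$. For $\ell\ge1$, (9) gives $\alpha_\ell(w^{\ell-1}-y^\ell)=A(y^\ell-e)$, and $\alpha_\ell\le1$. Thus

$$\alpha_\ell(1+\alpha_\ell)\,\mathbb E\|w^{\ell-1}-y^\ell\|^2\le\frac2{\alpha_\ell}\mathbb E\|A(y^\ell-e)\|^2\le4\beta .$$

Averaging $K$ copies divides the conditional variance by $K$, and $2^{\ell-L}\le\alpha_\ell+\epsilon$ for every $\ell\ge0$. It follows from (10) that

$$K\beta_\ell\le2\mathcal E(e)+5\beta .$$

Summing over $\ell$ yields $21\beta\le2\mathcal E(e)+5\beta$, that is, $\beta\le\mathcal E(e)/8$. By (8) and (12),

$$\mathbb E\,\mathcal E(w^L-e)=\mathbb E\,\mathcal E(y^L-e)+\mathbb E\,\mathcal E(\xi^L)\le\frac12\sum_{j<L}\beta_j+2\beta_L\le2\beta .$$

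This proves (11).

The Neumann series gives $|x_i^\star|\le\kappa|c|_\infty$, so $\mathcal E(x^\star)=\operatorname{Re}\langle c,x^\star\rangle\le2\kappa^2|c|_\infty^2$. From (7), (8), and (11) we conclude that

$$\sum_i\mu_i\,\mathbb E|x_i^{(k)}-x_i^\star|^2\le4\kappa\cdot4^{-k}\mathcal E(x^\star)\le8\kappa^3\,4^{-k}|c|_\infty^2 .$$

The iterates do not depend on $\mu$, so we may let $\mu$ tend to any coordinate vector. □

The proof shows what the shifts do. The sampling error of one level may have a large residual, but the next shifted system smooths it. That system adds a new sampling error, whose variance bound is only half as large because its shift is twice as large.

## 3. Choice of the ordering.

The ordering has no effect on Theorem 2.3, but it determines the lengths of the walks.

Let $(X_t)$ be the Markov chain with substochastic transition matrix $\Lambda$. Then $G_{ij}$ is the expected number of visits to $j$ when $X_0=i$, and

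$$G_{ij}=\mathbb P_i(X\text{ visits }j)\,G_{jj}\le G_{jj}.\tag{13}$$

In particular, $\kappa\le\tau$. Draw independent exponential random variables $\omega_i$ with rates $G_{ii}$, and order the indices by increasing $\omega_i$. Indices to which the chain often returns then tend to come first.

**THEOREM 3.1.** *With this ordering, and for every $\alpha\ge0$, the expected number of block products needed to form $\mathcal T(\alpha;r,w)$ is at most $\tau(1+\ln\kappa)$.*

*Proof.* The walk from $i$ can be realized as an initial segment of a trajectory $(X_t)$ that starts at $i$ and is independent of the ordering. Put $S_t=\{X_0,\dots,X_t\}$ and $g(S)=\sum_{j\in S}G_{jj}$. Let $S_\infty$ be the set of all visited indices.

The walk can move at time $t$ only if $X_t$ is alive and $i$ is the first element of $S_t$ in the ordering. Given the trajectory, the latter event has probability $G_{ii}/g(S_t)$. Let $t_j$ be the time of the first visit to $j$, and $N_j$ the number of visits to $j$. Since $g(S_t)$ is nondecreasing, the expected number of moves is at most

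$$G_{ii}\,\mathbb E\sum_{j\in S_\infty}\frac{N_j}{g(S_{t_j})}=G_{ii}\,\mathbb E\sum_{j\in S_\infty}\frac{G_{jj}}{g(S_{t_j})}.$$

The equality is the strong Markov property at $t_j$.

The term $j=i$ of the last sum equals one. Each later term has the form $(s'-s)/s'\le\ln(s'/s)$, where $s<s'$ are consecutive values of $g(S_t)$. As $G_{ii}\ge1$, the sum is at most $1+\ln g(S_\infty)$.

By (13), $\mathbb E\,g(S_\infty)=\sum_jG_{ij}\le\kappa$. Jensen's inequality now bounds the expected number of moves by $G_{ii}(1+\ln\kappa)$. Summation over $i$ completes the proof. □

One RBTS step therefore costs at most

$$\nu+21(L+1)^2\,\tau\,(1+\ln\kappa)$$

block products in expectation. By Theorem 2.3, $\lceil\log_4(8\kappa^3/\delta^2)\rceil$ steps give accuracy $\delta$. This proves (4).

The method uses no adjoints and no inner products. It stores a fixed number of block vectors and the indices of the current walk, and its number of vector additions obeys the same bound (4). The ordering can be drawn once for all steps.

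Rates within a constant factor of $G_{ii}$ change the bound of Theorem 3.1 only by a constant factor. Such rates can be computed from $\Lambda$ alone. In Wilson's algorithm [19], the number of steps taken from $i$ is geometric with mean $G_{ii}$. Averaging $O(\log m)$ runs, each of expected length $\tau$, gives suitable rates with high probability.

## 4. Lower bounds.

The difficult systems have $B_{ij}=\Lambda_{ij}U$, where $U$ is a shift in an unknown orthonormal basis. A block product then acts as multiplication by a variable $z$, and an algorithm must approximate

$$G(z)=(I-z\Lambda)^{-1}$$

by a matrix polynomial. We bound the number of products through the degree of the determinant of that polynomial.

Consider polynomials in $z$ whose coefficients are row vectors of length $m$. Call $V_0\subseteq\dots\subseteq V_q$ a *chain* if $V_0$ is the space of constants and

$$V_k=V_{k-1}+\operatorname{span}\{z\,v_k(z)\}\quad\text{for some }v_k\in V_{k-1}.$$

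By induction, each $V_k$ is invariant under the backward shift $v\mapsto(v(z)-v(0))/z$. Put $s=1-1/(4\kappa)$.

**LEMMA 4.1.** *Let $X(z)$ be an $m\times m$ matrix whose rows lie in the space $V_q$ of a chain. Suppose that row $i$ of $E(z)=G(z)-X(z)$ has Euclidean norm at most $a_i$ for $|z|\le s$. Then*

$$q\ge\tfrac23\tau-m-8\kappa\sum_i\big(a_i+(\Lambda a)_i\big).\tag{14}$$

*Proof.* The rows of $\widetilde X(z)=X(z)+E(s)$ also lie in $V_q$. Let $h=\det\widetilde X$. We first show that $\deg h\le q$, by the realization argument of linear systems theory.

Let $\Psi(z)$ be the matrix with rows $zv_1,\dots,zv_q$. There are constant matrices $F_1,F_2,F_3$ and a strictly lower triangular matrix $\Gamma$ such that

$$\Psi=z(F_1+\Gamma\Psi),\qquad\widetilde X=F_3+F_2\Psi .$$

Since $\det(I-z\Gamma)=1$, taking a Schur complement gives

$$h(z)=\det\begin{bmatrix}I-z\Gamma&-zF_1\\F_2&F_3\end{bmatrix}.$$

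Only $q$ rows depend on $z$, and they do so affinely. Hence $\deg h\le q$.

Put $t=1-1/(2\kappa)$. The maximum principle for $h(z)/z^q$ on $|z|\ge t$ yields

$$\det G(s)=h(s)\le(s/t)^q\max_{|z|=t}|h(z)|.\tag{15}$$

The series $\log\det G(z)=\sum_{k\ge1}z^k\operatorname{tr}(\Lambda^k)/k$ has nonnegative coefficients. Thus $|\det G(z)|\le\det G(t)$ for $|z|=t$. Moreover,

$$\widetilde X(z)=G(z)\big[I-(I-z\Lambda)(E(z)-E(s))\big],$$

and row $i$ of the bracket has norm at most $1+2a_i+2(\Lambda a)_i$. By Hadamard's inequality,

$$\max_{|z|=t}|h(z)|\le\det G(t)\,\exp\Big(2\sum_i\big(a_i+(\Lambda a)_i\big)\Big).\tag{16}$$

Since $s^k-t^k\ge kt^k\ln(s/t)$, the same series gives

$$\ln\det G(s)-\ln\det G(t)\ge\ln(s/t)\,\big(\operatorname{tr}G(t)-m\big).\tag{17}$$

Combining (15)–(17) with $\ln(s/t)\ge1/(4\kappa)$, we get (14) with $\operatorname{tr}G(t)$ in place of $\frac23\tau$.

It remains to compare the traces. We have $G=G(t)+(1-t)G\Lambda G(t)$. The row sums of $G\Lambda$ are at most $\kappa$, and (13) applied to $t\Lambda$ gives $G(t)_{ji}\le G(t)_{ii}$. Therefore $G_{ii}\le\frac32G(t)_{ii}$, and $\operatorname{tr}G(t)\ge\frac23\tau$. □

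We next define the random system. For integers $T$ and $N\ge m$, identify $\mathbb C^{TN}$ with the polynomials of degree less than $T$ whose coefficients are row vectors of length $N$. Let $Z$ be multiplication by $z$ modulo $z^T$, so that $Z^*$ is the backward shift. Let $\mathbf e_1,\dots,\mathbf e_m$ be the first coordinate vectors, regarded as constant polynomials. With $W$ a Haar distributed unitary matrix, set

$$B_{ij}=\Lambda_{ij}WZW^*,\qquad c_i=W\mathbf e_i.\tag{18}$$

Then (2) holds and $|c|_\infty=1$. The next lemma uses the familiar device of a random rotation to restrict an adaptive algorithm; compare [6].

**LEMMA 4.2.** *Fix $q_0<T$, let $N$ be sufficiently large, and run any algorithm on (18). On an extension of the probability space there is an event $\Omega$, of probability at least $3/4$, on which some linear map $\Pi$ into the row polynomials of length $m$ has the following properties.*

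(a) *$\|\Pi\|\le2$ with respect to the Euclidean norm of the coefficients.*

(b) *$\Pi x_i^\star$ is row $i$ of $\sum_{k<T}z^k\Lambda^k$.*

(c) *If the algorithm stops after $q\le q_0$ block products, then $\Pi\widehat x_1,\dots,\Pi\widehat x_m$ lie in the space $V_q$ of a chain.*

*Proof.* Condition on the random choices of the algorithm. List its queried vectors, up to the first $q_0$ of them, followed by its $m$ outputs if it stops by then. Call these vectors $u_1,u_2,\dots$. Let $\phi_1,\dots,\phi_{q_0+m}$ be independent standard complex Gaussian vectors in $\mathbb C^{TN}$.

We reveal $W$ gradually, on a growing subspace $\mathcal D$ that is initially spanned by the $\mathbf e_i$. Given what has been revealed, $W$ is a Haar distributed unitary map from $\mathcal D^\perp$ onto $(W\mathcal D)^\perp$.

Suppose that $u_k$ has a nonzero component $u'$ orthogonal to $W\mathcal D$. Then $W^*u'/|u'|$ is uniform on the unit sphere of $\mathcal D^\perp$. Generate it as the normalized projection of $\phi_k$ onto $\mathcal D^\perp$, and add it to $\mathcal D$. In either case $W^*u_k$ is now known and lies in $\mathcal D$. If $u_k$ is a query, reveal $W$ on $ZW^*u_k$ or $Z^*W^*u_k$, as required, and add that vector to $\mathcal D$.

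This procedure gives $W$ the correct law. It also shows that $W^*u_k$ lies in the span of the $\mathbf e_i$, the $\phi_j$, and the images under $W^*$ of the earlier answers.

The coefficients of the $\phi_j$ are $T(q_0+m)$ independent Gaussian vectors in $\mathbb C^N$. As $N\to\infty$, the least angle between their span and that of the $\mathbf e_i$ tends in probability to a right angle. Let $\Omega$ be the event that this angle is at least $30^\circ$.

On $\Omega$ there is a projection $\Pi_0$ of $\mathbb C^N$ onto the span of the $\mathbf e_i$ that annihilates all these coefficients and has norm at most two. Applied to each coefficient, $\Pi_0$ commutes with $Z$ and $Z^*$. Put $\Pi=\Pi_0W^*$. Then (a) holds, and (b) follows from the Neumann series.

For (c), argue by induction that the $k$th query satisfies $\Pi u_k\in V_{k-1}$. If the query is to $B_{ij}$, its answer is mapped to a multiple of $z\,\Pi u_k$, and we take $v_k=\Pi u_k$. No truncation occurs, because $k\le q_0<T$. If the query is to $B_{ij}^*$, its answer is mapped into $V_{k-1}$, and we take $v_k=0$. The outputs are then mapped into $V_q$. □

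**THEOREM 4.3.** *Let $\Lambda$ be as in (2), and let $\delta>0$.*

(a) *If $\delta\le\kappa^{-3/2}/80$, then $\mathcal Q(\Lambda,\delta)\ge\frac12\tau-2m$.*

(b) *If $\Lambda\neq0$ and $\delta\le\gamma/2$, then $\mathcal Q(\Lambda,\delta)\ge\frac34\nu$.*

*Proof.* (a) Take $q_0=\lfloor\tau\rfloor$, and choose $T>q_0$ with $4\kappa s^T\le\sqrt\kappa\,\delta$. Run an algorithm of accuracy $\delta$ on (18), with $N$ as in Lemma 4.2, and let $q$ be its number of block products. Define

$$a_i=4\sqrt\kappa\,|\widehat x_i-x_i^\star|+\sqrt\kappa\,\delta .$$

By (3), $\mathbb Ea_i\le5\sqrt\kappa\,\delta$.

Suppose that $\Omega$ occurs and $q\le q_0$, and let $X$ have the rows $\Pi\widehat x_i$. On $|z|\le s$, the value of a polynomial is at most $(1-s^2)^{-1/2}\le2\sqrt\kappa$ times the norm of its coefficients. On the same disk, each row of $\sum_{k\ge T}z^k\Lambda^k$ has norm at most $4\kappa s^T$. Hence the $a_i$ satisfy the hypothesis of Lemma 4.1, and

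$$q\ge\tfrac23\tau\,\mathbf 1_\Omega-m-8\kappa\sum_i\big(a_i+(\Lambda a)_i\big).$$

This inequality holds trivially if $\Omega$ fails or $q>q_0$. Taking expectations gives

$$\mathbb Eq\ge\tfrac12\tau-m-80\kappa^{3/2}\delta\,m\ge\tfrac12\tau-2m .$$

The worst-case expected cost is at least this average over $W$.

(b) Use blocks of size two. Let $c_i=\mathbf e_1$ and $B_{ij}=\theta_{ij}\Lambda_{ij}\mathbf e_2\mathbf e_1^*$, where $\mathbf e_1,\mathbf e_2$ are now the coordinate columns of $\mathbb C^2$ and the $\theta_{ij}$ are independent uniform signs. Then

$$x_i^\star=\mathbf e_1+\Big(\sum_j\theta_{ij}\Lambda_{ij}\Big)\mathbf e_2 .$$

Given the history of the algorithm, the signs of the unqueried blocks remain independent and uniform. If $f_i$ nonzero blocks of row $i$ are never queried, then (3) gives $\gamma^2\mathbb Ef_i\le\delta^2$, so $\mathbb Ef_i\le1/4$. There are at most $\nu$ nonzero rows. Hence at least $\frac34\nu$ blocks are queried on average. □

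If no index is isolated, then $m\le2\nu$. Under the restriction on $\delta$ in Theorem 1.1, both parts of Theorem 4.3 apply, and

$$\nu+\tau\le\nu+2\mathcal Q+4m\le2\mathcal Q+9\nu\le14\,\mathcal Q .$$

This proves (5) and completes the proof of Theorem 1.1.

The randomness in the RBTS iteration cannot be removed. The proof of this fact adapts the resisting oracle that Woodworth and Srebro [20] use for finite sums.

**THEOREM 4.4.** *Let $dP$ be the adjacency matrix of a directed graph without loops, all of whose in-degrees and out-degrees equal $d$. Suppose that $\|P-\frac1m\mathbf 1\mathbf 1^T\|_2\le\frac12$, and let $\Lambda=\rho P$ with $\frac12\le\rho<1$. Then $\kappa=1/(1-\rho)$ and $\tau\le\kappa+2m$. However, every deterministic algorithm of accuracy $\delta\le1$ needs at least*

$$\lfloor\nu/2\rfloor\big(\sqrt\kappa/14-2\big)$$

*block products in the worst case over blocks of arbitrary size.*

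*Proof.* The statements about $\kappa$ and $\tau$ follow from the row sums and the eigenvalues of $P$.

Suppose that the algorithm never uses more than $q$ products. Divide its run into $k=\lfloor q/\lfloor\nu/2\rfloor\rfloor+1$ phases of at most $\lfloor\nu/2\rfloor$ queries each. Take blocks of size $q+k+m+1$. We construct orthonormal vectors $v_0,\dots,v_k$ and set

$$c_i=v_0,\qquad C_{ij}=I-D_{ij},\qquad D_{ij}=\tfrac14\sum_t(v_{t-1}-v_t)(v_{t-1}-v_t)^* .$$

The sum runs over the phases $t\in\{1,\dots,k\}$ in which block $(i,j)$ is not queried. Thus $0\preceq D_{ij}\preceq I$, and each term occurs for at least half of the arcs $(i,j)$.

Choose $v_t$ at the end of phase $t$, orthogonal to $v_0,\dots,v_{t-1}$ and to all vectors queried so far. Choose $v_k$ orthogonal to the outputs as well. This is consistent: for a query in phase $t$, the term $t$ is absent and the later terms annihilate the queried vector.

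The blocks of the solution $x=x^\star$ lie in the real span of the $v_t$. Put $\bar x=\frac1m\sum_ix_i$ and $p_t=v_t^*\bar x$. The accuracy of the algorithm gives $|p_k|\le1$. Every $D_{ij}$ annihilates $\sum_tv_t$, so testing the equations against this vector gives $\sum_tp_t=\kappa$.

Write $\operatorname{av}$ for the average over all arcs $(i,j)$. Testing the equations against $x$ and using regularity, we find

$$p_0=\operatorname{av}\big(|x_i|^2-\rho\,x_i^*C_{ij}x_j\big)\ge\frac\rho2\operatorname{av}\big(|x_i-C_{ij}x_j|^2+|x_j|^2-|C_{ij}x_j|^2\big).$$

Since $|x_j|^2-|C_{ij}x_j|^2\ge x_j^*D_{ij}x_j\ge|D_{ij}x_j|^2$, it follows that

$$\operatorname{av}x_j^*D_{ij}x_j\le4p_0,\qquad\operatorname{av}|x_i-x_j|^2\le8p_0 .$$

The hypothesis on $P$ gives $\operatorname{av}|x_j-\bar x|^2\le\operatorname{av}|x_i-x_j|^2$. Hence

$$\frac18\sum_{t=1}^k(p_{t-1}-p_t)^2\le\operatorname{av}\bar x^*D_{ij}\bar x\le2\operatorname{av}x_j^*D_{ij}x_j+2\operatorname{av}|x_j-\bar x|^2\le24p_0 .$$

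For $p=\max_t|p_t|$ this implies $p\le1+\sqrt{192kp}$, so $p\le2+192k$. Therefore $\kappa\le(k+1)p\le192(k+1)^2$, and $k+1\ge\sqrt\kappa/14$. Finally, $q\ge\lfloor\nu/2\rfloor(k-1)$. □

For $m\ge\kappa$, these systems thus require order $\sqrt\kappa$ sweeps of any deterministic method, while the RBTS iteration costs polylogarithmically many sweeps.

## 5. Applications.

We return to the unnormalized system (1). Suppose that the Hermitian part of $A_{ii}$ is at least $d_iI$ with $d_i>0$. Let $M$ be a real matrix with $M_{ii}=d_i$ and $M_{ij}\le-\|A_{ij}\|_2$ for $i\ne j$. Put $D=\operatorname{diag}(d_i)$ and $H=\frac12(M+M^T)$.

**COROLLARY 5.1.** *If $M\mathbf 1\ge0$ and $H$ is positive definite, then $A$ is positive definite, (2) holds with $\Lambda=I-D^{-1}M$, and*

$$\kappa\le\tau\le\sum_{i=1}^m\frac1{\lambda_i(D^{-1}H)}.\tag{19}$$

*Proof.* With $u_i=|x_i|$ we have $\operatorname{Re}x^*Ax\ge u^THu$, so $A$ is positive definite. The matrix $M$ is positive definite and has nonpositive off-diagonal entries, so it is a nonsingular M-matrix. Together with $\|A_{ii}^{-1}\|_2\le1/d_i$ and $M\mathbf 1\ge0$, this gives (2).

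Let $y$ be column $i$ of $M^{-1}$. Then $y_i=y^THy\ge y_i^2/(H^{-1})_{ii}$ by the Cauchy–Schwarz inequality. Hence $G_{ii}=d_iy_i\le d_i(H^{-1})_{ii}$. Summation gives the second inequality in (19), and the first follows from (13). □

Inserted in (4), this is a bound of the kind sought in [2]. It involves only the sparsity and the spectrum of a symmetric positive-definite pencil. It does not involve eigenvectors, the skew-symmetric part of $M$, or the skew-Hermitian parts of the diagonal blocks. No global skew-Hermitian system has to be solved.

As an example, index the blocks by the $m$ interior points of a uniform grid of width $h$ on the unit square or cube. Let $\Delta$ be the five-point or seven-point Dirichlet Laplacian, with off-diagonal entries $-1$. Suppose that $M$ has the same stencil, $M\mathbf 1\ge0$, $H\succeq\Delta$, and $\max_id_i=O(1)$. These conditions hold when $M$ is the upwind convection-diffusion matrix of a discretely divergence-free flow with bounded mesh Reynolds number, because its convective part is then dominant by rows and by columns.

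The eigenvalues of $\Delta$ give $\operatorname{tr}\Delta^{-1}=O(m\log m)$ in two dimensions and $O(m)$ in three. By (4) and (19), the RBTS iteration needs

$$O\big(m\log^4m\,\log(m/\delta)\big)\quad\text{and}\quad O\big(m\log^3m\,\log(m/\delta)\big)$$

block products, respectively, whatever the blocks subordinate to $M$ may be.

Krylov methods for the block Jacobi preconditioned system cannot match this. Take $B_{ij}=\Lambda_{ij}Z$ and $c_i=u_i\mathbf e_1$, where $u$ is a Perron vector of $\Lambda$ with largest entry one and $T$ is large. After $k$ multiplications by $B$ or $B^*$, the iterates have degree at most $k$ in $z$, so their error is at least $\rho(\Lambda)^{k+1}$. For $M=\Delta$ and $\delta\le1/2$, this forces order $mh^{-2}\log(1/\delta)$ block products.

The outcome is different for the two-by-two block structure considered in [2, section 4]. There

$$\tau=\frac{2}{1-\Lambda_{12}\Lambda_{21}},$$

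while a block Gauss–Seidel sweep costs two products and has convergence factor at most $\Lambda_{12}\Lambda_{21}$. By (5), this classical iteration is optimal up to logarithmic factors when only the norms of the two coupling blocks are known and the block sizes are unrestricted. A larger gain must use further structure or a stronger operation, such as the coupled skew-Hermitian solve of the BTSS iteration.

## 6. Concluding remarks.

For block diagonally dominant systems with blocks of unrestricted size, and for small tolerances, the optimal number of block products is $\nu+\operatorname{tr}(I-\Lambda)^{-1}$ up to logarithmic factors. Block triangular solves alone attain it, and both the ordering and the shifts are determined by $\Lambda$.

The results do not cover positive-definite matrices that are not block H-matrices, and the lower bounds do not apply to small blocks given entry by entry. The constants have not been optimized, and we have not tested the method numerically. The exact logarithmic factors in Theorem 1.1, and the optimal deterministic cost for a general $\Lambda$, remain open.
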